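# THE CONE ESTIMATE IN DIMENSION THREE IS ASYMPTOTICALLY A KERNEL ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum likelihood estimate of a density on $\mathbb R^3$ under a Lipschitz restriction, the cone estimate of Carando, Fraiman and Groisman. We assume that the density is bounded away from zero on its unknown compact convex support, and that its Lipschitz constant is strictly smaller than the prescribed one. At every interior point of Hölder smoothness larger than $3/2$, we prove that the cone estimate differs from a kernel estimate by $o(n^{-1/4})$ in mean square. The kernel is an anisotropic Yukawa kernel and the bandwidth is $f(x)^{1/3}n^{-1/6}$. In consequence the cone estimate is asymptotically normal and centered at the true density, with exact rate $n^{-1/4}$. The limit variance depends on the density only through the length of its gradient.

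*AMS Subject Classification.* Primary 62G07; Secondary 62G20, 60F05, 35B27.

*Key words and phrases.* Density estimation, maximum likelihood, equivalent kernel, stochastic homogenization.

## 1. Introduction.

A shape restriction can turn maximum likelihood into a consistent method of density estimation with no smoothing parameter. The classical example is the estimate of a decreasing density of Grenander (1956). At a point with negative derivative its error is of order $n^{-1/3}$ and has a non-Gaussian limit (Prakasa Rao (1969)).

Carando, Fraiman and Groisman (2009) proposed a multivariate estimate of this kind. They maximize the likelihood over the densities with convex support and a prescribed Lipschitz constant. They show that the maximizer is a maximum of cones and prove its consistency, and they stress that it needs no bandwidth. This leaves the question of what smoothing the likelihood actually performs, and what the law of the error is.

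Recent work has dealt with rates for the analogous least squares estimate. Schmidt-Hieber and Zamolodtchikov (2024) treat dimension one. For $d\ge3$, Peng (2026) and Wang (2026) show that the worst-case error is $n^{-1/(2d)}$, in the uniform and the quadratic norm respectively. This is slower than the minimax rate $n^{-1/(d+2)}$, a phenomenon first described by Birgé and Massart (1993). Kur, Putterman and Rakhlin (2023) show that such failures are due to bias, and Wang (2026) bounds the pointwise standard deviation by the minimax rate. In dimension three, then, the known bounds for least squares at a general function are $n^{-1/6}$ for the error and $n^{-1/5}$ for its random part. We know of no limit law, for either estimate, in dimension larger than one.

Here we answer the question in dimension three. We consider densities that are bounded below and satisfy the restriction with some margin, at interior points of smoothness larger than $3/2$. There the cone estimate is asymptotically *linear* in the empirical measure: it is a kernel estimate with a bandwidth of order $n^{-1/6}$. Its error is Gaussian and of exact order $n^{-1/4}$, which is smaller than the minimax error $n^{-1/5}$ of the Lipschitz class.

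The likelihood equations prescribe the volumes of the cells on which each cone is the highest. They are thus the equations of semi-discrete transport for the distance cost (see Hartmann and Schuhmacher (2020)), and we treat them as a nonlinear elliptic equation with random coefficients. Several ideas come from elsewhere.

- Strong concavity in semi-discrete transport was derived from isoperimetry by Kitagawa, Mérigot and Thibert (2019), for smooth costs. Our version for the distance cost uses an entropic regularization, as studied by Delalande (2022).
- Passing regularity from large scales to small ones follows the strategy of Armstrong and Smart (2016).
- Gaussian limits were obtained by homogenizing a linearized equation by Naddaf and Spencer (1997). Our averaging argument is a form of the two-scale convergence in the mean of Bourgeat, Mikelić and Wright (1994).

The main difficulty is that the equation has no a priori upper ellipticity bound, since the cells could be long needles.

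In Section 2 we state the theorem. Section 3 introduces a periodic version of the estimate and bounds the influence of one observation. In Section 4 we show that the cells are small. In Section 5 we identify the influence of one observation with the kernel, and in Section 6 we control the bias and conclude.

In what follows
$$\varepsilon=n^{-1/3},\qquad L=n^{1/6},\qquad \ell=\log n,$$
and $n$ is large. The letters $c,C$ denote positive constants independent of $n$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-Ce^{-c\ell^2}$.

## 2. The cone estimate

Let $X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbb R^3$ with density $f$. Let $\mathcal F$ be the class of densities with compact convex support that are $1$-Lipschitz on their support. Any other prescribed constant reduces to this one by a change of scale. Carando, Fraiman and Groisman proved that the likelihood has a unique maximizer $\hat f_n$ in $\mathcal F$. It is supported in the convex hull $\mathcal C_n$ of the sample, where
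$$\hat f_n(x)=\max_{i\le n}\big(\hat f_n(X_i)-|x-X_i|\big)^+ .\tag{2.1}$$
We assume:

**H1** The support $S$ of $f$ is compact and convex, $\inf_Sf>0$, and $f$ is $\kappa$-Lipschitz on $S$ for some $\kappa<1$.

**H2** The point $x_0$ is interior to $S$, and $f(x)=f(x_0)+p\cdot(x-x_0)+O(|x-x_0|^\beta)$ for some $p\in\mathbb R^3$ and $\beta>3/2$.

In Section 5 we define, for each $|p|<1$, a symmetric positive definite matrix $A(p)$ that does not depend on $f$. It is scalar on $\mathbb Rp$ and on $p^\perp$, and its eigenvalues depend only on $|p|$. Put $|t|_p=(t\cdot A(p)^{-1}t)^{1/2}$ and
$$K_p(t)=\frac{e^{-|t|_p}}{4\pi\sqrt{\det A(p)}\;|t|_p},\qquad \sigma_p^2=\frac1{8\pi\sqrt{\det A(p)}} .$$
Thus $K_p$ is the probability density that solves $K_p-\operatorname{div}(A(p)\nabla K_p)=\delta_0$.

**Theorem 2.1.** *Assume H1 and H2, and let*
$$h=f(x_0)^{1/3}n^{-1/6},\qquad \tilde f_n(x)=\frac1{nh^3}\sum_{i=1}^nK_p\Big(\frac{x-X_i}h\Big).$$

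(i) *For every $t\in\mathbb R^3$,*
$$E\big(\hat f_n(x_0+ht)-\tilde f_n(x_0+ht)\big)^2=o(n^{-1/2}).$$

(ii) *$n^{1/4}(\hat f_n(x_0)-f(x_0))\to N(0,\sigma_p^2)$ in distribution, and $n^{1/2}E(\hat f_n(x_0)-f(x_0))^2\to\sigma_p^2$.*

(iii) *The finite dimensional distributions of $t\mapsto n^{1/4}(\hat f_n-f)(x_0+ht)$ converge to those of the centered Gaussian field with covariance $\sigma_p^2e^{-|t-t'|_p}$. The errors at distinct points satisfying H2 are asymptotically independent.*

The bandwidth grows with $f(x_0)$ in just the way that removes $f(x_0)$ from the variance. We have no closed formula for $A(p)$, but inference does not need one. Split the sample into a fixed number $m\ge2$ of equal parts and compute the cone estimate on each. By (ii), Student's interval based on the $m$ values at $x_0$ has asymptotically exact level for $f(x_0)$, with no bandwidth and no bias correction.

We make no claim in other dimensions. For $d\ge4$ the corresponding kernel is not square integrable, and for $d\le2$ the proof of Lemma 3.3 gives no decay.

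### 2.1. The likelihood equations.

A *cone function* is a function $u(x)=\max_i(y_i-|x-X_i|)$, where the *sites* $X_i$ form a locally finite set and $y_i=u(X_i)$. The *cell* $Q_i(u)$ is the set where the $i$-th cone attains the maximum, and its *radius* is $\sup_{x\in Q_i(u)}|x-X_i|$. Different cells overlap in null sets. Any other point may be declared a site, with a null cell. On the segment from a point of a cell to its site, $u$ increases with slope $1$.

**Lemma 2.2.** *Under H1 the following holds w.o.p. We have $\sup_{\mathcal C_n}|\hat f_n-f|\le n^{-c}$, the cells of $\hat f_n$ in $\mathcal C_n$ have radius at most $Cn^{-c}$, and their volumes are*
$$|Q_i|=\frac{1+c_n}{n\hat f_n(X_i)},\qquad 0\le c_n\le C\varepsilon\ell .$$

*Proof.* Let $P_n$ be the empirical measure. The supremum of $|(P_n-P)\varphi|$ over $1$-Lipschitz $\varphi$ has mean at most $C\varepsilon$ (Dudley (1969)). By the bounded differences inequality it is at most $C\varepsilon$ w.o.p. Also w.o.p. every point of $S$ is within $\varepsilon\ell$ of the sample, so $|S\setminus\mathcal C_n|\le C\varepsilon\ell$.

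Extend $\hat f_n$ to $S$ by (2.1). It is bounded, and $\int_S(\hat f_n-f)\le C\varepsilon\ell$. Since $f\in\mathcal F$,
$$0\le P_n\log\frac{\hat f_n+f}{2f}\le C\varepsilon\ell-c\int_S(\hat f_n-f)^2 .$$
The Lipschitz property gives the uniform bound. The bound on the radii follows, because $\hat f_n-f$ increases at rate at least $1-\kappa$ towards the site.

The heights $y_i=\hat f_n(X_i)$ maximize $\sum\log y_i$ subject to $\int_{\mathcal C_n}\max_i(y_i-|x-X_i|)^+dx\le1$. The partial derivatives of this integral are the $|Q_i|$, so $|Q_i|y_i$ does not depend on $i$. As $\int_{\mathcal C_n}\hat f_n=1$, its value is $(1+c_n)/n$ with $c_n=\sum_i\int_{Q_i}|x-X_i|\,dx\le C$. Finally, using $1-1/t\le t-1$ in the last step,
$$(1-\kappa)c_n\le\sum_i|Q_i|(\hat f_n-f)(X_i)-\int_{\mathcal C_n}(\hat f_n-f)\le(1+c_n)P_n(1-f/\hat f_n)\le C\varepsilon\ell.\qquad\square$$

## 3. An auxiliary maximum likelihood-type estimate

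We now magnify both space and function values by $1/\varepsilon$. Let $\mathbb T=\mathbb R^3/\varepsilon^{-1}\mathbb Z^3$, a torus of volume $n$, and let $G(t)=1/(\varepsilon t)$. Functions on $\mathbb T$ are identified with periodic functions. Fix $0<a<b$ and $\kappa<1$.

Take finitely many sites in $\mathbb T$ and two $1$-Lipschitz functions $\psi_0\le\psi_1$, the *floor* and the *cap*, with values in $[a/(4\varepsilon),4b/\varepsilon]$. We require $\nabla\psi_0\ne-\nabla|\cdot-X_i|$ a.e., so that ties with the floor are null. This excludes only countably many positions of $X_i$. Put $u_y=\max\{\psi_0,\max_i(y_i-|\cdot-X_i|)\}$ and maximize the strictly concave function
$$\varepsilon^{-1}\sum_i\log y_i-\int_{\mathbb T}u_y\qquad\text{over }\psi_0(X_i)\le y_i\le\psi_1(X_i).$$
We call the optimal $u=u_y$ the *solution*. The first order conditions give
$$u(X_i)=y_i,\qquad |Q_i(u)|\le G(y_i),\quad\text{with equality unless }y_i=\psi_1(X_i).\tag{3.1}$$

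**Comparison principle.** Let $u'$ be built from the same floor and some of the sites, with heights $y_i'\le\psi_1(X_i)$ and $|Q_i(u')|\le G(y'_i)$. Then $u'\le u$. Indeed, let $I=\{i:y_i'>y_i\}$. Then
$$\bigcup_IQ_i(u)\subset\{u'>u\}\subset\bigcup_IQ_i(u').$$
So $\sum_IG(y_i)\le\sum_IG(y'_i)$, and $I$ is empty because $G$ is strictly decreasing. In particular, adding sites raises the solution.

We call $F$ *admissible* if it is $\kappa$-Lipschitz on $\mathbb T$ and $a\le\varepsilon F\le b$. Our auxiliary estimate $u_F$ is the solution with floor $a/(2\varepsilon)$ and cap $2b/\varepsilon$ whose sites form a Poisson process $\mu$ of intensity $\varepsilon F$.

We use two inequalities for a function $Y$ of a Poisson process with intensity $\lambda$ (see Wu (2000)). Let $D_yY$ be the change in $Y$ when the point $y$ is added. The first is the Poincaré inequality $\operatorname{Var}Y\le\int E(D_yY)^2\lambda(y)dy$. The second states that if $|D_yY|\le b_1$ and $\int(D_yY)^2\lambda(y)dy\le b_2$, then
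$$P(Y-EY>t)\le\exp\Big(-\frac t{2b_1}\log\Big(1+\frac{b_1t}{b_2}\Big)\Big).\tag{3.2}$$

### 3.1. Comparing two cone functions.

Let $u,v$ be cone functions with the same sites, and possibly a common floor. Put $W=v-u$ and $w_i=W(X_i)$. The floor counts as one more index, whose $w$ is $0$. Let $i=i(x)$ and $j=j(x)$ be the indices of the cells of $u$ and $v$ that contain $x$. Then $w_i\le W(x)\le w_j$.

Let $T$ be nondecreasing, $1$-Lipschitz and zero on $(-\infty,0]$, and define
$$\gamma(x)=T(w_{j(x)})-T(w_{i(x)})\ge0 .$$
This plays the role of an energy density. For a weight $\eta$,
$$\int\eta\gamma=\sum_k\eta(X_k)T(w_k)\big(|Q_k(v)|-|Q_k(u)|\big)+\int\big[(\eta-\eta(X_j))T(w_j)-(\eta-\eta(X_i))T(w_i)\big].\tag{3.3}$$

For two different sites let $J_{ij}=|Q_i(u)\cap Q_j(v)|$, $r_i=|x-X_i|$ and $d_{ij}=|X_i-X_j|$. Use as coordinates $\tau=r_i-r_j$, $s=r_i+r_j$ and the angle $\phi$ around the line through the sites. Then
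$$dx=\frac{r_ir_j}{2d_{ij}}\,d\tau\,ds\,d\phi .\tag{3.4}$$
On $Q_i(u)\cap Q_j(v)$ we have $v(X_i)-v(X_j)\le\tau\le u(X_i)-u(X_j)$. Hence, if both cells have radius at most $R$,
$$J_{ij}\,d_{ij}\le CR^3(w_j-w_i)^+ .\tag{3.5}$$
This is an upper ellipticity bound. The lower bound needs no control of the radii.

**Lemma 3.1.** *Suppose there are finitely many sites, in $\mathbb T$ or in $\mathbb R^3$. Let $I=\{k:T(w_k)>0\}$ and $\Omega=\bigcup_IQ_k(v)$. There is a function $\Phi$ of locally bounded variation, with $T(w_i)\le\Phi\le T(w_j)$ a.e., such that*
$$\Big(\int\eta\,|D\Phi|\Big)^2\le C\big(|\Omega\cap\operatorname{supp}\eta|+N_\eta\big)\int\eta\gamma$$
*for every $1$-Lipschitz $\eta$ with compact support and values in $[0,1]$. Here $N_\eta$ is the number of sites of $I$ within distance $1$ of $\operatorname{supp}\eta$.*

*Proof.* Let $g_k$ be the cones of $u$, together with the floor. For $m>0$ and $s\in[0,1]$, let $\pi_k(x,s)$ be the probability weights proportional to $e^{m(g_k(x)+sw_k)}$. Put $T_k=T(w_k)$ and $\Psi=\sum\pi_kT_k$. Then
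$$\partial_s\Psi=\frac m2\sum_{k,l}\pi_k\pi_l(T_k-T_l)(w_k-w_l)\ge\frac m2\sum_{k,l}\pi_k\pi_l(T_k-T_l)^2,$$
$$\nabla\Psi=\frac m2\sum_{k,l}\pi_k\pi_l(T_k-T_l)(\nabla g_k-\nabla g_l).$$
For $k\in I$ we have $|\nabla g_k|=1\ge|\nabla g_l|$, and so
$$\nabla g_k\cdot\nabla\pi_k=m\sum_l\pi_k\pi_l\,\nabla g_k\cdot(\nabla g_k-\nabla g_l)\ge\frac m2\sum_l\pi_k\pi_l|\nabla g_k-\nabla g_l|^2 .$$
Only pairs that meet $I$ contribute to $\nabla\Psi$. By the Cauchy–Schwarz inequality,
$$|\nabla\Psi|^2\le2\,\partial_s\Psi\sum_{k\in I}\nabla g_k\cdot\nabla\pi_k .$$
The distributional Laplacian of $r_k$ is at most $2/r_k$, so $\int\eta\nabla g_k\cdot\nabla\pi_k\le\int\pi_k(|\nabla\eta|+2\eta/r_k)$. Thus $\Phi_m=\int_0^1\Psi\,ds$ satisfies
$$\Big(\int\eta|\nabla\Phi_m|\Big)^2\le2\int\eta\,[\Psi(\cdot,1)-\Psi(\cdot,0)]\cdot\int_0^1\!\!\int\Big(|\nabla\eta|+\frac{2\eta}{\min_Ir_k}\Big)\sum_{k\in I}\pi_k\,dx\,ds .$$

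Let $m\to\infty$. The functions $\Psi(\cdot,0)\le\Phi_m\le\Psi(\cdot,1)$ on the two sides tend a.e. to $T(w_i)$ and $T(w_j)$. If $x\notin\Omega$ and $k\in I$, then $w_k>w_j$ and $g_k+w_k<g_j+w_j$, so $\pi_k(x,s)\to0$ for every $s$. Finally $1/\min_Ir_k\le1+\sum_Ir_k^{-1}\mathbf 1\{r_k\le1\}$. We take for $\Phi$ a limit point of $\Phi_m$ in $L^1_{loc}$. $\square$

**Corollary 3.2.** *Let $\rho\ge1$. Suppose that $B(x,10\rho)$ is covered by cells of $u$ and by cells of $v$, that the cells meeting it have radius at most $\rho$, and that its sites have $|Q_k(v)|\ge c$. Then*
$$\big(\operatorname{osc}_{B(x,3\rho)}T(W)\big)^2\le C\rho^5\int_{B(x,10\rho)}\gamma .$$

*Proof.* Call the last integral $e$. We have $e\le C\rho^4$, and there are at most $C\rho^3$ sites in the ball. Let $\bar\Phi$ be the mean of $\Phi$ on $B(x,5\rho)$. By Lemma 3.1 and the $L^1$ Poincaré inequality, $\int_{B(x,5\rho)}|\Phi-\bar\Phi|\le C\rho^{5/2}e^{1/2}$. On $Q_k(v)$ we have $|\Phi-T(w_k)|\le\gamma$. Hence $|T(w_k)-\bar\Phi|\le C(\rho^{5/2}e^{1/2}+e)$ for the sites in $B(x,4\rho)$. The values of $T(W)$ on $B(x,3\rho)$ lie between such values. $\square$

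### 3.2. One more observation.

**Lemma 3.3.** *Let $u$ be a solution, and let $v$ be the solution with one more site $X_0$. Then $W\ge0$, $\int\gamma\le CT(w_0)$, and the $m$-th largest of the $w_k$ satisfies*
$$w_{(m)}\le C\min(m^{-1/3},L^2/m).\tag{3.6}$$
*In particular $W\le C$, $|\{W>t\}|\le C\min(t^{-3},L^2/t)$ and $\int W^2\le CL$. If all cells lie in a ball of radius $\Lambda\ge1$, then $\int W^2\le C\Lambda$.*

*Proof.* The comparison principle gives $W\ge0$. If $k\ne0$ and $w_k>0$, the cap is not attained by $u$ at $X_k$. So by (3.1),
$$|Q_k(u)|\ge c,\qquad |Q_k(v)|\le|Q_k(u)|-c\varepsilon w_k .$$
All cells have volume at most $C$. Hence (3.3) with $\eta=1$ gives $\int\gamma\le CT(w_0)$. The union of the cells with $w_k>0$ can only grow from $u$ to $v$, so $\sum_{k\ne0}w_k\le CL^2$. This is the second bound in (3.6) for $m\ge2$.

Let $2\le m\le cn$, $t=w_{(m)}-w_{(2m)}$ and $T(w)=\min((w-w_{(2m)})^+,t)$. Suppose $t>0$. Then $\Phi=t$ on a set of volume at least $cm$, and $\Phi=0$ outside $\Omega$, where $|\Omega|\le Cm\le n/2$. The isoperimetric inequality on $\mathbb T$ and Lemma 3.1 give
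$$c\,t^2m^{4/3}\le\Big(\int|D\Phi|\Big)^2\le Cmt .$$
So $w_{(m)}-w_{(2m)}\le Cm^{-1/3}$. We sum along $m,2m,4m,\dots$ until the index exceeds $cn$, where the second bound is the smaller one. This proves (3.6) for $m\ge2$.

The set $\{W>w_{(2)}\}$ lies in one cell of $v$ and contains a ball of radius $(w_{(1)}-w_{(2)})/2$. Hence $w_{(1)}\le C$. The remaining claims follow from $W\le w_{j(x)}$. For the last one, note that at most $C\Lambda^3$ of the $w_k$ are positive. $\square$

## 4. The size of the cells

Let $F$ be admissible, $u=u_F$ and $\rho_0=\ell^2L$. Let $\mathcal G$ be the event $\sup|u-F|\le\rho_0/2$. On $\mathcal G$ neither the floor nor the cap is attained, so $u$ is a cone function with $|Q_i(u)|=G(u(X_i))$.

**Lemma 4.1.** (a) *Let $1\le N\le C/\varepsilon$ and $m\ge1$. With probability at least $1-CN^3e^{-cm}$,*
$$\Big|\int\varphi\,d\mu-\int\varphi\,\varepsilon F\Big|\le Cmt^3$$
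*for all $t\in[1,N]$ and all $1$-Lipschitz $\varphi$ with $|\varphi|\le t$ that vanish outside a ball of radius $t$ centered in $B(0,N)$.*

(b) *$\mathcal G$ holds w.o.p.*

*Proof.* (a) Divide $\mathbb T$ dyadically, down to cubes of side about $1$. By Bernstein's inequality, with the stated probability the count of each relevant cube differs from its mean by at most $m$ times the square root of its volume. Approximate $\varphi$ by its values at the centers of successive generations, starting from side about $t$. The generation of side about $2^k$ contributes at most $C2^k\cdot m2^{3k/2}\cdot(t/2^k)^3$, and the final remainder contributes at most $Cmt^3$. The sum is at most $Cmt^3$.

(b) We use a cone perturbation, as in Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026). Suppose $D=\max(u-F)\ge1$ is attained at $x_1$, and let
$$\varphi=\big(u-F-D/2-(1-\kappa)|\cdot-x_1|\big)^+ .$$
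It vanishes outside a ball of radius $CD$, and $\int\varphi\ge cD^4$. It is zero where the floor is attained, and it does not decrease from a point of a cell to its site. By (3.1) and (a) with $m=\ell^2$,
$$\int\varphi\le\sum\varphi(X_i)G(u(X_i))\le\int\varphi\frac Fu+C\ell^2D^3\le(1-c\varepsilon D)\int\varphi+C\ell^2D^3 .$$
Hence $D\le C\ell L$. For $\max(F-u)$, exchange $u$ and $F$ in the definition of $\varphi$. All inequalities are then reversed, since equality holds in (3.1) wherever $\varphi>0$. $\square$

We will compare $u$ with dilated copies of itself. For $z\in\mathbb R^3$, $t>0$ and numbers $m,\Delta$, put
$$u'(y)=t^{-1}\big(u(z+ty)-m\big)+t^3m-\Delta .\tag{4.1}$$
On $\mathcal G$ this is a cone function. Its sites are locally Poisson with intensity $t^3\varepsilon F(z+ty)$. The cell of a site $y$ has volume $G(t^3u(z+ty))$. This is at most $G(u'(y))$ provided
$$|t^{-1}-t^3|\,|u(z+ty)-m|\le\Delta .\tag{4.2}$$
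The next lemma moves such a function to a different set of sites.

**Lemma 4.2.** *Let $B$ be a ball of radius $\Lambda\in[C,\varepsilon^{-0.6}]$. Let $\mu,\mu'$ be Poisson processes in $B$, with any dependence between them, and with intensities $\lambda'\le\lambda\le b$. With probability at least $1-Ce^{-c\Lambda^{4/9}}$ the following holds.*

*Let $u'$ be any cone function, with values in $[a/(2\varepsilon),2b/\varepsilon]$ on $B$, whose sites in $B$ are $\mu'$ and satisfy $|Q_i(u')|\le G(u'(X_i))$. Then there is $v$ with $|v-u'|\le C\Lambda^{8/9}$ on $\bar B$ that is a maximum of cones with sites in $\mu\cup\partial B$, and $|Q_i(v)|\le G(v(X_i))$ for $X_i\in\mu$.*

*Proof.* Let $s=\Lambda^{8/9}$. The $1$-Lipschitz functions on $\bar B$ that vanish at the center have an $s$-net with at most $\exp(C\Lambda^{1/3})$ elements. Extend each element $\psi$ to a $1$-Lipschitz function on $\mathbb T$ with the same range, and let $\psi_B(x)=\sup_{y\notin B}(\psi(y)-|x-y|)$. Write $U_k(\mu)+k$ for the solution with sites $\mu$, floor $\psi_B+k$ and cap $\psi+k$, where $a/3\le\varepsilon k\le3b$. Its cells lie in $\bar B$, up to null sets.

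Let $Y=\|U_k-EU_k\|_{L^2}$. By Lemma 3.3 and the Poincaré inequality, $|D_yY|\le C\Lambda^{1/2}$ and $EY\le C\Lambda^2$. If $\sup|U_k-EU_k|>s$, then $Y\ge cs^{5/2}=c\Lambda^{20/9}$. By (3.2) this has probability at most $\exp(-c\Lambda^{4/9})$.

The function $U_k$ is continuous in $k$, and it is nonincreasing in $k$ by comparison. It lies between $\psi-2\Lambda$ and $\psi$. So we can choose $C\Lambda^4$ values of $k$ between which $\int EU_k$ changes by at most $1$, and hence $EU_k$ changes uniformly by at most $C$. A union bound and monotonicity give $|U_k-EU_k|\le2s$ for all $k$, all $\psi$ in the net and both processes, with the stated probability. Since $\lambda'\le\lambda$ we have $EU_k(\mu')\le EU_k(\mu)$. Therefore $U_k(\mu)\ge U_k(\mu')-4s$.

Given $u'$, choose $\psi$ and $k$ with $u'\le\psi+k\le u'+2s$ on $\bar B$. In $B$ the floor $\psi_B+k$ dominates the cones of $u'$ whose sites are outside $B$. The maximum of this floor and the other cones of $u'$ is thus at least $u'$ in $B$, and its cells are contained in those of $u'$. By comparison, $U_k(\mu')+k\ge u'$ in $B$. Take $v=U_k(\mu)+k$. $\square$

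**Proposition 4.3.** *Let $\alpha=1/250$ and $|p|+\kappa_0\le\kappa$. Suppose $F(x)-p\cdot x$ is $\kappa_0$-Lipschitz on $B(0,\varepsilon^{-0.65})$. For each $\rho=2^{-m}\rho_0\ge C$, $m=0,1,\dots$, we have on $\mathcal G$, outside an event of probability at most $Ce^{-\rho^c}$,*
$$|u(x)-u(y)-p\cdot(x-y)|\le(\kappa_0+C\rho^{-\alpha})|x-y|+\rho,\qquad x,y\in B(0,\rho^{5/4}).\tag{4.3}$$

*Proof.* Let $(\rho,e)$ denote (4.3) with $e$ in place of $C\rho^{-\alpha}$. On $\mathcal G$, $(\rho_0,0)$ holds. Put $\delta=\rho^{-\alpha}$ and $\kappa_1=(1+\kappa)/2$. We show that, outside an event of probability $Ce^{-\rho^c}$, $(\rho,e)$ with $\kappa+e\le\kappa_1$ implies $(\rho/2,e+C\delta)$. The proposition follows by summing geometric series.

Fix $x_1\in B(0,(\rho/2)^{5/4})$ and $|z|=\rho/2$, and let $\xi=p\cdot z+\kappa_0|z|$. It is enough to prove
$$u(x_1+z)-u(x_1)\le\xi+e|z|+C\delta\rho.\tag{4.4}$$
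Indeed, we then take a union bound over a net of pairs $(x_1,z)$ of mesh $1$, and we cut any segment into pieces of length $\rho/2$ and a remainder. Take $x_1$ as the origin, and let $B=B(0,\Lambda)$ with $\Lambda=\rho\delta^{-25}=\rho^{1.1}$.

**A translate with the same sites.** Define $u'$ by (4.1) with
$$t^3=1-(\xi+\delta\rho)/F(0),\qquad m=F(0),\qquad \Delta=\delta\rho .$$
Then $|t-1|\le C\varepsilon\rho$, and $\varepsilon\rho(\Lambda+\rho_0)=o(\delta\rho)$. Hence on $B$ condition (4.2) holds, and
$$t^3F(z+ty)\le F(y),\qquad u'(y)=u(y+z)-\xi+O(\delta\rho).$$
Let $v$ be given by Lemma 4.2. As $\Lambda^{8/9}\le\delta\rho$,
$$W(y)=v(y)-u(y)=u(y+z)-u(y)-\xi+O(\delta\rho).\tag{4.5}$$
Both $g=u$ and $g=v$ satisfy $|g(x)-g(y)|\le\kappa_1|x-y|+2\rho$ on $\bar B$. So their cells have radius at most $C\rho$ on $B(0,0.9\Lambda)$, and there both are cone functions with sites in $\mu$.

**The mean distance to the site.** Let $H=\rho/\delta$, and let $B'\subset B(0,3\Lambda/4)$ be a ball of radius $2H$. For $g\in\{u,v\}$ put $\bar g(x)=\min_{y\in\bar B}(g(y)+\kappa_1|x-y|)$, so that $0\le g-\bar g\le2\rho$. Let
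$$\varphi=\big(g-\bar g-\tfrac12(1-\kappa_1)\operatorname{dist}(\cdot,B')\big)^+ .$$
The expression in parentheses increases towards the site at rate at least $(1-\kappa_1)/2$. Lemma 4.1(a) with $m=1/\delta$ gives
$$c\sum_i\int_{Q_i(g)\cap B'}|x-X_i|\,dx\le\sum_i\varphi(X_i)G(g(X_i))-\int\varphi\le CH^3(\delta^{-1}+\varepsilon\rho_0\rho)\le C\delta^{-1}H^3.\tag{4.6}$$
Here we used $|g-F|\le C\rho_0$ and $\varepsilon\rho_0\rho=\ell^4\rho/\rho_0\le\rho^\alpha$.

**Low values of $W$ are everywhere close.** Let $M=\lceil1/\delta\rceil$ and $x\in B(0,\Lambda/2)$. Apply $(\rho,e)$ to $x$ and $x+Mz$. One of the $M$ increments of $u$ along this progression is at most $\xi+e|z|+\delta\rho$. By (4.5) and the Lipschitz property, $B(x,H)$ contains a ball of radius $\delta\rho$ on which
$$W\le k_0:=e|z|+C\delta\rho .$$

**Iteration.** We argue as in De Giorgi's method. For $0\le q\le M$ put
$$\vartheta=\delta\rho/M,\qquad k_q=k_0+q\vartheta,\qquad \Lambda_q=\Lambda/2-q\Lambda/(4M).$$
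Let $A_q=\{x\in B(0,\Lambda_q):W(x)>k_q\}$, and let $\nu_q$ be the largest cardinality of an $H$-separated subset of $A_q$. Take $T(w)=\min((w-k_q)^+,\vartheta)$. Take a cutoff $\eta$ equal to $1$ on $B(0,\Lambda_{q+1}+2H)$ and to $0$ outside $B(0,\Lambda_q-2H)$, with $|\nabla\eta|\le CM/\Lambda$.

The sum in (3.3) is nonpositive, because $|Q_k(v)|\le|Q_k(u)|$ when $w_k>0$. The last integrand in (3.3) vanishes unless $X_j\in A_q$, so it is supported in $\nu_q$ balls of radius $2H$. By (4.6),
$$\int\eta\gamma\le C\frac{M\vartheta}\Lambda\,\delta^{-1}H^3\nu_q=C\delta^{25}H^3\nu_q .$$

Now let $x\in A_{q+1}$ and $E_x=\int_{B(x,2H)}\gamma$. We have $T(W)\ge\vartheta/2$ on $B(x,\vartheta/4)$, and $T(W)=0$ on another ball of that radius inside $B(x,H)$. There are at most $CH^3$ sites in $B(x,3H)$, since the cells of $u$ have volume at least $c$. As $|\Phi-T(W)|\le\gamma$, Lemma 3.1 and the $L^1$ Poincaré inequality give
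$$c\vartheta^4\le E_x+CH(H^3E_x)^{1/2}.$$
Since $\vartheta\ge c\delta^3H$, this yields $E_x\ge c\delta^{24}H^3$. Summing over an $H$-separated set, $\int\eta\gamma\ge c\delta^{24}H^3\nu_{q+1}$.

Hence $\nu_{q+1}\le C\delta\nu_q\le\nu_q/2$. As $\nu_0\le C\Lambda^3<2^M$, the set $A_M$ is empty. So $W(0)\le k_0+\delta\rho$, and (4.4) follows from (4.5). $\square$

Let $R(x)$ be the infimum of the $R\ge1$ such that, for all $t\ge R$, the cells meeting $B(x,10t)$ have radius at most $t$. Apply the proposition around $x$ with $p=0$ and $\kappa_0=\kappa$. A segment in $B(x,\rho^{5/4})$ on which $u$ has slope $1$ then has length at most $C\rho$. Moreover, on $\mathcal G$ all radii are at most $C\rho_0$. Hence for every admissible $F$,
$$P(\mathcal G,\ R(x)>t)\le Ce^{-t^c}.\tag{4.7}$$
In particular, w.o.p. all radii are at most $\ell^C$. Both statements remain true after adding one site, since this changes $u$ by at most $C$.

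## 5. The equivalent kernel

Fix $\theta\in(a,b)$ and $|p|\le\kappa$. Put $K(y)=\theta^{-1}K_p(\theta^{-1/3}y)$ and $\Gamma(y)=L^{-1}K(y/L)$. We identify $\mathbb T$ with a cube centered at $0$. The matrix $A(p)$ is defined in the course of the next proof.

**Proposition 5.1.** *Let $F_n$ be admissible, with $\sup|\varepsilon F_n-\theta|\to0$ and $F_n(x)-p\cdot x$ constant on $B(0,\varepsilon^{-2/3})$. Let $u_n=u_{F_n}$, let $v_n$ be the solution with an additional site at $0$, and let $W_n=v_n-u_n$. Then*
$$E\int_{\mathbb T}(W_n-\Gamma)^2=o(L).$$

*Proof.* Let $\omega$ be a unit Poisson process on $\mathbb R^3\times(0,\infty)$. We obtain the sites of $u_n$ by projecting the points under the graph of $\varepsilon F_n$ over the cube. We obtain a stationary process $\mu_*$ by projecting the points under the level $\theta$. The translations $\tau_x\omega=\omega+x$ act ergodically. Below, $x$ is uniform on $B(0,kL)$ and independent of $\omega$, where $k$ is any fixed number.

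**Step 1. The limit tessellation.** Let $u_n^x(z)=u_n(x+z)-u_n(x)$, computed from $\tau_x\omega$. On any fixed ball, with probability tending to one, the sites of $u_n^x$ are those of $\mu_*(\omega)$ and its cells have volume $1/\theta+o(1)$. By Proposition 4.3 with $\kappa_0=0$, for each large fixed $t$,
$$P\big(\operatorname{osc}_{z\in B(0,t)}(u_n^x(z)-p\cdot z)>t^{1-c}\big)\le Ce^{-t^c}+o(1).\tag{5.1}$$

Compare $u_n^x$ with $u_{n'}^{x'}$, where $x'$ is an independent uniform point for the index $n'$. Outside the events in (5.1), we can add a constant so that their difference lies in $[0,2t^{1-c}]$ on $B(0,t)$. Apply (3.3) with $T(w)=\min(w^+,2t^{1-c})$ and a cutoff between $B(0,t/4)$ and $B(0,t/2)$. The sum tends to $0$ as $n,n'\to\infty$. By (4.7), the last integral is $O_P(t^{3-c})$. Hence
$$t^{-3}\int_{B(0,t/4)}\gamma\to0$$
in probability, when first $n,n'\to\infty$ and then $t\to\infty$.

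By Corollary 3.2 and (4.7), the oscillation of the difference tends to $0$ in probability on any ball of fixed radius around a uniform point of $B(0,t/8)$. We move this point to the origin by translating $\omega$, $x$ and $x'$. This changes their joint law by $o(1)$ in total variation. Therefore $u_n^x-u_{n'}^{x'}\to0$ locally uniformly, in probability.

With an independent $x$ for each $n$ we thus get a Cauchy sequence. By the zero–one law its limit $u_*$ depends only on $\omega$, and the same comparison shows that it does not depend on $k$. It has stationary increments, because the law of $x$ is asymptotically translation invariant. It is a cone function with sites $\mu_*$, all its cells have volume $1/\theta$, and it inherits the bounds (4.7) and (5.1). The argument above also shows that these properties determine $u_*$. Hence $u_*$ depends only on $(\theta,p)$, and it is equivariant under orthogonal maps and dilations.

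**Step 2. Linearization.** Since the cells have positive volume, $\tau_{ij}=u_*(X_i)-u_*(X_j)$ satisfies $|\tau_{ij}|<d_{ij}$. In polar coordinates $X_i+r\mathbf e$, the surface on which the cones $i$ and $j$ agree is
$$\frac1r=\frac{2\big(\mathbf e\cdot(X_j-X_i)-\tau_{ij}\big)}{d_{ij}^2-\tau_{ij}^2}.$$
Different $j$ give different affine functions of $\mathbf e$, because $(X,\tau)\mapsto(X,\tau)/(|X|^2-\tau^2)$ is an involution. So ties between three cones have zero area.

Let $a_{ij}$ be the integral of $r_ir_j(2d_{ij})^{-1}ds\,d\phi$ over the face $Q_i(u_*)\cap Q_j(u_*)$. Then $a_{ij}=a_{ji}$, and $a_{ij}d_{ij}\le CR^3$ if the two radii are at most $R$. The graph $\{a_{ij}>0\}$ is connected, since a closed set of zero area does not separate $\mathbb R^3$.

Suppose that $u$ and $v$ locally have the sites $\mu_*$ and bounded radii, and that both tend to $u_*$ up to constants. By (3.4), $J_{ij}$ is an integral in $\tau$ over an interval of length $(w_j-w_i)^+$ that shrinks to $\tau_{ij}$. The inner integral tends to $a_{ij}$ by dominated convergence. Hence
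$$J_{ij}=(a_{ij}+o(1))(w_j-w_i)^+ .\tag{5.2}$$

**Step 3. The matrix $A(p)$.** Let $Y(z)$ be the site whose cell for $u_*$ contains $z$. Let $\mathcal H$ be the linear space of functions $\chi=\chi(\omega)$ on $\mu_*$ that have stationary increments and satisfy
$$\big\|\operatorname{osc}_{B(0,t)}\chi\big\|_{L^{4/3}(P)}\le Ct^C\quad(t\ge1),\qquad\sum_ja_{ij}(\chi_j-\chi_i)=0\quad\text{for all }i.$$
Define the mean slope $q$ of $\chi$ by $E[\chi(Y(z))-\chi(Y(0))]=q\cdot z$. Define its mean flux and its energy by
$$\mathbf s=\tfrac12E\sum_{X_i\in[0,1]^3}\sum_ja_{ij}(\chi_j-\chi_i)(X_j-X_i),\qquad \mathcal E=\tfrac12E\sum_{X_i\in[0,1]^3}\sum_ja_{ij}(\chi_j-\chi_i)^2 .$$
The expectations defining $q$ and $\mathbf s$ converge absolutely, by (4.7) and Hölder's inequality. We claim that
$$\mathcal E\le q\cdot\mathbf s.\tag{5.3}$$

Let $\tilde\chi_i=\chi_i-q\cdot X_i$. The function $\tilde\chi\circ Y$ differs from its mollification at scale $1$ by a stationary integrable field. The gradient of the mollification is stationary, integrable and centered. By the ergodic theorem and Rellich's theorem, $t^{-1}\tilde\chi(Y(t\,\cdot))\to0$ a.s. in $L^1(B(0,2))$, after subtracting a constant that depends on $t$. The cells have equal volumes, so for each $\delta>0$ all but $o(t^3)$ sites of $B(0,3t/2)$ have $|\tilde\chi_i|\le\delta t$.

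Let $T_i$ be $\tilde\chi_i$ truncated to $[-\delta t,\delta t]$. Then $T_j-T_i=b_{ij}(\tilde\chi_j-\tilde\chi_i)$, where $b_{ij}\in[0,1]$, and $b_{ij}=1$ unless $i$ or $j$ is one of the exceptional sites. Let $\eta$ be a smooth probability density in $B(0,1)$ and $\eta_i=\eta(X_i/t)$. Multiplying the equation for $\chi$ by $\eta_iT_i$ and summing by parts,
$$\sum_{i,j}\eta_ib_{ij}a_{ij}(\chi_j-\chi_i)^2\le\sum_{i,j}\eta_ib_{ij}a_{ij}(\chi_j-\chi_i)\,q\cdot(X_j-X_i)+C\delta t^3 .$$
By the ergodic theorem, a stationary integrable quantity summed over $o(t^3)$ sites of the ball is $o(t^3)$. On the left we first truncate the contribution of each site at a large constant. We divide by $t^3$, let $t\to\infty$ and $\delta\to0$, and remove the truncation. This gives (5.3).

If $q=0$, then (5.3) gives $\mathcal E=0$ and so $\mathbf s=0$. If $q\ne0$, then $\chi$ is not constant, so $\mathcal E>0$ by connectedness, and $q\cdot\mathbf s>0$. Hence $\mathbf s=\bar Aq$ for a linear map $\bar A$ defined on the subspace of attained slopes. This map commutes with the orthogonal maps that fix $p$, so it is a positive scalar on each of $\mathbb Rp$ and $p^\perp$ that lies in its domain. We extend it by $\theta^{-1/3}$ times the identity on the orthogonal complement of the domain, if there is one.

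A dilation by $t$ divides $\theta$ by $t^3$ and multiplies $a_{ij}$ by $t^2$, so it multiplies $\bar A$ by $t$. We can therefore define $A(p)$ by
$$\bar A=\theta^{-1/3}A(p).$$
With this definition $K-\theta\operatorname{div}(\bar A\nabla K)=\delta_0$.

**Step 4. The increments of $W_n$.** From now on we work on $\mathcal G$. Its complement is negligible by Lemma 3.3. Let $R(y)$ be the larger of the radii defined before (4.7) for $u_n$ and $v_n$.

Apply Corollary 3.2 with $T(w)=\min(w^+,m^{1/2})$, where $m>0$. By Lemma 3.3, $\int\gamma\le Cm^{1/2}$, and at most $Cm^{-3/2}$ sites have $w_i>m^{1/2}$. If $R(y)<\rho$, then $T(W_n)=W_n$ on $B(y,1)$ unless one of these sites is within $2\rho$ of $y$. Hence
$$\big|\{y:R(y)<\rho,\ \operatorname{osc}_{B(y,1)}W_n>m\}\big|\le C\rho^8m^{-3/2}.$$
Take $m=sL^{-2}$ and $\rho=s^{1/100}$. With (4.7), we get $P(\mathcal G,\ L^2\operatorname{osc}_{B(x,1)}W_n>s)\le Cs^{-1.42}$ for $s\ge1$. Covering by unit balls, and using $W_n\le C$ when $t\ge L$,
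$$\big\|\mathbf 1_{\mathcal G}\,L^2\operatorname{osc}_{B(x,t)}W_n\big\|_{4/3}\le Ct^C,\qquad t\ge1,\tag{5.4}$$
where the norm is taken in $(x,\omega)$. By Hölder's inequality, any quantity bounded by $CR^CL^2\operatorname{osc}_{B(x,CR)}W_n$, with $R$ satisfying (4.7), is uniformly integrable.

**Step 5. The flux of $W_n$.** Let $V_n(y)=LW_n(Ly)$. For $g\in C_c^\infty(\mathbb R^3)$ put
$$S_n(g)=L^{-1}\sum_{i,j}g(X_i/L)\,J_{ij}\,(X_j-X_i),$$
where $J_{ij}$ refers to the pair $u_n,v_n$. We claim that
$$S_n(g)+\bar A\int V_n\nabla g\to0\quad\text{in probability}.\tag{5.5}$$

Let $\zeta_n(\omega)$ be any random variables with $|\zeta_n|\le\mathbf 1_{\mathcal G}$. Define
$$\chi_n(z)=L^2\int g(y)\,\big[\zeta_n\cdot\big(W_n(Ly+z)-W_n(Ly)\big)\big](\tau_{Ly}\omega)\,dy .$$
By (5.4), $\|\operatorname{osc}_{B(0,t)}\chi_n\|_{4/3}\le Ct^C$. Number the sites of $\mu_*$ by their distance to $0$. Every subsequence has a further subsequence along which $\chi_n(X_i)\mathbf 1\{|X_i|\le t\}$ converges weakly in $L^{4/3}(P)$ for all integers $i,t$. This defines a function $\chi$ on $\mu_*$ with the same bound. It has stationary increments, because translating $\omega$ by $z$ amounts to translating $g$ by $z/L$.

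To check the equation, fix a site $X_i$ of $\mu_*(\omega)$. Write $w_j=W_n(x+X_j)$, computed from $\tau_x\omega$. The likelihood equations give
$$\sum_j(J_{ij}-J_{ji})=|Q_i(u_n)|-|Q_i(v_n)|=O(\varepsilon w_i)=o_P(L^{-2}),$$
since $w_i\to0$ in probability by Lemma 3.3 and (5.4). By Step 1 and (5.4), formula (5.2) applies and the variables $L^2(w_j-w_i)$ are tight. Hence $L^2\sum_ja_{ij}(w_j-w_i)\to0$ in probability. By (5.4), it also converges in mean on any set of $\omega$ where $\sum_ja_{ij}$ and the positions of $X_i$ and its neighbors are bounded. Averaging over $x$ shows that $\chi\in\mathcal H$.

We now compute the mean slope and flux of $\chi$. By translation invariance,
$$E[\chi_n(Y(z))-\chi_n(Y(0))]=E\,\zeta_n\int L\big(g(y-z/L)-g(y)\big)\,LW_n(Y(Ly))\,dy .$$
By Step 4, $LW_n(Y(Ly))-V_n(y)$ is $O(1/L)$ in mean on bounded sets. So $q=-\lim E\,\zeta_n\int V_n\nabla g$.

In the mean flux of $\chi_n$ we may replace $a_{ij}(w_j-w_i)$ by $J_{ij}-J_{ji}$. The error tends to $0$ in probability by (5.2), and it is uniformly integrable by (3.5) and Step 4. Moving the argument of $g$ to $X_i/L$ or $X_j/L$ costs $O(1/L)$. So $\mathbf s=\lim E\,\zeta_nS_n(g)$.

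As $\mathbf s=\bar Aq$, we obtain $E\,\zeta_n\big(S_n(g)+\bar A\int V_n\nabla g\big)\to0$. Taking for $\zeta_n$ the sign of each coordinate, times $\mathbf 1_{\mathcal G}$, proves (5.5).

**Step 6. The limit equation.** For $\psi\in C_c^\infty(\mathbb R^3)$,
$$\sum_{i,j}J_{ij}\big(\psi(X_j/L)-\psi(X_i/L)\big)=\sum_i\psi(X_i/L)\big(|Q_i(v_n)|-|Q_i(u_n)|\big).$$
By Taylor's formula, Step 4 and (5.5), the left side is $-\int V_n\operatorname{div}(\bar A\nabla\psi)+o_P(1)$.

On the right side, the new cell has volume $1/\theta+o(1)$, and every other cell changes by $-|Q_i(u_n)|w_i/v_n(X_i)$. Here $\varepsilon v_n\to\theta$ uniformly, and $\int|W_n(y)-w_{i(y)}|\,dy\le C$ by Lemma 3.3. So the right side is $(\psi(0)-\int\psi V_n)/\theta+o_P(1)$. The same computation with $\psi\equiv1$ gives $\int V_n\to1$. Therefore
$$\int V_n\big(\psi-\theta\operatorname{div}(\bar A\nabla\psi)\big)\to\psi(0)\quad\text{in probability}.$$

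Since $V_n$ is bounded in $L^1$, this extends to $\psi=K*\varphi$ with $\varphi\in C_c^\infty$. Thus $\int V_n\varphi\to\int K\varphi$ in probability. By (5.4), on every ball $B$ we have $E\int_B|V_n(\cdot+z)-V_n|\le C(|z|+1/L)$ for $|z|\le1$. Mollifying, we get $E\int_B|V_n-K|\to0$. Both functions are nonnegative and their masses tend to $1$, so the convergence holds in $L^1$ of the whole cube. By Lemma 3.3, $V_n$ is bounded in $L^{5/2}$ by a constant, and $K\in L^{5/2}$. Interpolation gives $E\int(V_n-K)^2\to0$, which is the statement. $\square$

## 6. The limit distribution

### 6.1. From averages to a single point.

Let $R=\ell^C$ be such that, for admissible $F$, w.o.p. all cells of $u_F$ have radius at most $R/2$. Put $r=\ell^2R^4L$.

**Lemma 6.1.** *Let $u,v$ be cone functions whose cells have radius at most $R$. Suppose that in $B(0,r)$ their values lie in $[a/(4\varepsilon),4b/\varepsilon]$, the sites of $v$ are among those of $u$, and*
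$$|Q_i(v)|\le G(v(X_i)),\qquad |Q_i(u)|=G(u(X_i)).$$
*Then $v(0)\le u(0)+1$.*

*Proof.* Declare every site of $u$ in the ball to be a site of $v$. Let $z_i=w_i^+$, $\lambda=R^4L$ and $\eta_i=e^{-|X_i|/\lambda}\mathbf 1\{|X_i|\le r/2\}$. Then
$$\sum_{i,j}J_{ij}(\eta_jz_j-\eta_iz_i)=\sum_i\eta_iz_i\big(|Q_i(v)|-|Q_i(u)|\big)\le-c\varepsilon\sum_i\eta_iz_i^2 .$$
Terms on the left with $z_i=0$ are nonnegative. If $z_i>0$, $J_{ij}>0$ and both sites are in $B(0,r/2)$, then by (3.5) the term is
$$J_{ij}\eta_j(z_j-z_i)+J_{ij}z_i(\eta_j-\eta_i)\ge\eta_jd_{ij}\Big(\frac{cJ_{ij}^2}{R^3}-\frac{CJ_{ij}z_i}\lambda\Big)\ge-\frac{CR^4}{\lambda^2}\eta_iz_i^2 .$$
Each site has at most $CR^3$ neighbors, and $R^7\lambda^{-2}=\varepsilon/R$. So these terms are absorbed by the right side. The pairs that cross the sphere of radius $r/2$ contribute at most $n^Ce^{-\ell^2/3}$ in absolute value. Hence $\sum\eta_iz_i^2=o(1)$, and $v(0)-u(0)\le z_{j(0)}\le1$. $\square$

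Fix $\nu\in(1/5,1/4)$ and let $\Delta=\varepsilon^{-\nu}$, so that $\Delta^2=o(L)$. We set $\Gamma$ equal to $0$ outside $B(0,r/2)$, which changes its $L^1$ and $L^2$ norms by less than any power of $n$. Define
$$Z_F=u_F-F,\qquad \Xi_F(x)=\int\Gamma(x-y)\big(\mu(dy)-\varepsilon F(y)dy\big).$$

**Lemma 6.2.** *Let $F,F'$ be admissible, with $|F(x)-F'(x')|\le C\varepsilon^{-0.7}$ and*
$$|F(x+y)-F(x)-F'(x'+y)+F'(x')|\le\Delta\qquad\text{for }|y|\le r.$$
*There is a coupling under which $Z_{F'}(x')\le Z_F(x)+4\Delta$ w.o.p. and $E(\Xi_{F'}(x')-\Xi_F(x))^2=o(L)$. In particular, by symmetry, $|EZ_F(x)-EZ_{F'}(x')|\le5\Delta$.*

*Proof.* Let $t^3=(F(x)-2\Delta)/F'(x')$. Then $|t-1|\,r\le C\varepsilon^{0.3}r=o(\Delta)$, and so
$$F(x+y)-4\Delta\le t^3F'(x'+ty)\le F(x+y),\qquad|y|\le r .$$
Let $v$ be the dilation (4.1) of $u_{F'}$, with $z=x'$ and $m=F'(x')$. Condition (4.2) holds w.o.p. on $B(0,r)$. By the last display, we can couple the processes so that the sites of $v$ in this ball are a thinning of those of $u_F(x+\cdot)$. Lemma 6.1 gives, w.o.p.,
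$$t^{-1}Z_{F'}(x')+F(x)-3\Delta=v(0)\le u_F(x)+1 .$$
This is the first claim. The variance of $\Xi_{F'}(x')-\Xi_F(x)$ is at most $C\|\Gamma(t\,\cdot)-\Gamma\|_2^2+C\varepsilon\Delta\|\Gamma\|_2^2=o(L)$. $\square$

**Proposition 6.3.** *Let $p=(|p|,0,0)$. Suppose that $F$ is admissible, $|F(x)-\theta/\varepsilon|\le\varepsilon^{-0.7}$, and $|F(x+y)-F(x)-p\cdot y|\le\Delta$ for $|y|\le r$. Then*
$$E\big(Z_F(x)-\Xi_F(x)\big)^2=o(L).$$

*Proof.* Choose $H$ of order $\varepsilon^{-0.7}$ such that $1/(4H\varepsilon)$ is an integer. Consider the admissible triangular waves
$$F_k(y)=\theta/\varepsilon+|p|\operatorname{dist}(y_1,2kH\mathbb Z),\qquad k=1,2.$$

**Bias.** The mean $EZ_{F_k}(y)=b_k(y_1)$ depends only on $y_1$, and $b_k$ is even with period $2kH$. If there are $N$ sites, then w.o.p.
$$\int_{\mathbb T}u_{F_k}=\sum_i|Q_i|\,u_{F_k}(X_i)+O(nR)=N/\varepsilon+O(nR).$$
Since $EN/\varepsilon=\int F_k$, we get $\int_0^{kH}b_k=O(HR)$.

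By Lemma 6.2, for $0\le s\le r$,
$$b_2(s)=b_1(s)+O(\Delta),\qquad b_2(2H-s)=b_1(H-s)+O(\Delta).$$
By the same lemma, all the values of $b_k$ on $[r,kH-r]$, for $k=1,2$, are within $O(\Delta)$ of one number $b_*$. When we subtract the two integrals the corners cancel, and we obtain $Hb_*=O(H\Delta)$. Hence $b_1=O(\Delta)$ on $[r,H-r]$.

**Variance.** By the Poincaré inequality,
$$\int_{\mathbb T}\operatorname{Var}\big(Z_{F_1}(x')-\Xi_{F_1}(x')\big)dx'\le b\int_{\mathbb T}E\|D_yu_{F_1}-\Gamma(\cdot-y)\|_2^2\,dy .$$
Suppose $y$ is farther than $\varepsilon^{-2/3}$ from the corners of the wave. Then the integrand is $o(L)$ by Proposition 5.1. This holds uniformly in $y$, because the sequence $F_n$ there is arbitrary. Where the slope is $-p$ we use a reflection and the fact that $\Gamma$ is even. The remaining $y$ have volume $o(n)$, and there the integrand is $O(L)$ by Lemma 3.3. So the left side is $o(nL)$.

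Consequently there is $x'$ with $x'_1\in[r,H-r]$ and $E(Z_{F_1}(x')-\Xi_{F_1}(x'))^2=o(L)$. Lemma 6.2 transfers this bound to the negative part of $Z_F(x)-\Xi_F(x)$. With the roles of $F$ and $F_1$ exchanged, it transfers it to the positive part. $\square$

### 6.2. Proof of Theorem 2.1.

Let $\theta=f(x_0)$ and choose coordinates with $p=(|p|,0,0)$. We may assume $\beta\le2$, and we take $\nu>1-\beta/2$.

**Two barriers.** Fix $r_0\le1/20$ such that $B_0=B(x_0,4r_0)$ has closure in the interior of $S$. Then $B_0\subset\mathcal C_n$ w.o.p. Extend $f|_{B_0}$ to a $\kappa$-Lipschitz function $\bar f$ on the unit torus with the same bounds, and put
$$f_\pm(y)=\bar f(y)\pm\Big(\varepsilon+c_0\min\big((|y-x_0|-r_0)^+,r_0\big)\Big).$$
For small $c_0>0$, the functions $F_\pm=f_\pm(\varepsilon\,\cdot)/\varepsilon$ are admissible, with suitable $a<\theta<b$ and with $(1+\kappa)/2$ in place of $\kappa$. Let $g_\pm=\varepsilon u_{F_\pm}(\cdot/\varepsilon)$. Their sites $\mu_\pm$ are Poisson with intensities $nf_\pm$. By Lemma 4.1, w.o.p. $g_\pm=f_\pm+o(1)$ uniformly, and their cells have radius $o(1)$ and volume $1/(ng_\pm(X_i))$.

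Poisson variables with means $n(1-c\varepsilon)$ and $n(1+c\varepsilon)$ are w.o.p. below and above $n$. So we can couple the processes in such a way that, w.o.p., $\mu_-\subset\{X_1,\dots,X_n\}\subset\mu_+$ inside $B_0$.

Let $e_n=c_n\sup\hat f_n$, which is at most $C\varepsilon\ell$ w.o.p. By Lemma 2.2,
$$\frac1{n\hat f_n(X_i)}\le|Q_i(\hat f_n)|\le\frac1{n(\hat f_n(X_i)-e_n)} .$$
Let $I$ be the set of sample points in $B(x_0,3r_0)$ at which $\hat f_n-e_n>g_+$. They lie in $B(x_0,2r_0)$, since $g_+\ge f+c_0r_0-o(1)$ in the rest of $B_0$. As in the comparison principle, their cells for $g_+$ are contained in the union of their cells for $\hat f_n$. Comparing volumes, $I$ is empty. The same argument applies to the points of $\mu_-$ at which $g_->\hat f_n$. Hence w.o.p.
$$g_-\le\hat f_n\le g_++C\varepsilon\ell\qquad\text{on }B(x_0,r_0).\tag{6.1}$$

**Proof of (i).** Let $x=x_0+ht$. By H2, on $B(x/\varepsilon,r)$ the increments of $F_\pm$ differ from those of $y\mapsto p\cdot y$ by at most
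$$C(\varepsilon r)^\beta/\varepsilon\le\varepsilon^{\beta/2-1}\ell^C\le\Delta .$$
So Proposition 6.3 applies. Let $\tilde g_\pm$ be the kernel sums defined like $\tilde f_n(x)$, but over $\mu_\pm$ and with the truncated kernel. Then $\varepsilon\,\Xi_{F_\pm}(x/\varepsilon)=\tilde g_\pm-E\tilde g_\pm$. The kernel is even, so $E\tilde g_\pm=f(x)+O(h^\beta+\varepsilon)=f(x)+o(n^{-1/4})$. Since $\varepsilon^2L=n^{-1/2}$,
$$E\big(g_\pm(x)-\tilde g_\pm\big)^2=o(n^{-1/2}).\tag{6.2}$$

The kernel is nonnegative, so w.o.p. $\tilde g_-\le\tilde f_n(x)\le\tilde g_++1/n$. We may take $\mu_-$ to be a thinning of $\mu_+$ in $B_0$. Then $\tilde g_+-\tilde g_-$ has mean $O(\varepsilon)$ and variance $O(\varepsilon n^{-1/2})$. Together with (6.1) and (6.2), this proves (i) on an event of overwhelming probability.

The complement of that event is negligible by Hölder's inequality. Indeed $K_p\in L^{5/2}$, and $\hat f_n\le|\mathcal C_n|^{-1}+\operatorname{diam}S$. Moreover $E|\mathcal C_n|^{-4}\le C$, because $\mathcal C_n$ contains $13$ independent tetrahedra, each of which has volume less than $s$ with probability at most $Cs^{1/3}$.

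**Proof of (ii) and (iii).** By (i) it is enough to consider $\tilde f_n$. Its bias at $x_0+ht$ is $O(h^\beta)=o(n^{-1/4})$. Since $nh^3=f(x_0)n^{1/2}$,
$$n^{1/2}\operatorname{Cov}\big(\tilde f_n(x_0+ht),\tilde f_n(x_0+ht')\big)\to K_p*K_p(t-t')=\sigma_p^2e^{-|t-t'|_p}.$$
The last equality holds because $e^{-|t|}/(8\pi)$ has Fourier transform $(1+|\xi|^2)^{-2}$ in $\mathbb R^3$. The covariance between the kernel estimates at two distinct fixed points is $O(1/n)$. Lyapunov's theorem with exponent $5/2$ completes the proof. $\square$
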